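# Stochastic Gradient Langevin Dynamics with Cascaded Momentum: Sampling Analytic Ravines at a Cost Polylogarithmic in the Stiffness

Claude

*Autonomous unpublished manuscript*

## Abstract

In a curved ravine of stiffness $\kappa$, the cost of Langevin sampling scales as $\kappa$, and ordinary momentum reduces it to $\sqrt\kappa$. We show that a drift given by a fixed linear combination of past stochastic gradients reduces it to a power of $\log\kappa$, while still approximating the posterior. The algorithm passes the gradient through at most $\log_2\kappa$ momentum buffers in series. It uses one gradient per iteration and no projections, Hessians or inner loops. We assume that the floor of the ravine is a compact analytic manifold with nondegenerate walls, that $\kappa$ is large, and that the chain starts near the floor. Gradients are either exact or come from sufficiently accurate mini-batches that share the floor. The error is measured with bounded Lipschitz test functions that resolve the width of the ravine. The cost is polynomial in $\log\kappa$, the dimension, a regularity bound, the inverse accuracy, and the mixing time of a limiting diffusion on the floor. We also show that every stationary linear algorithm with scalar coefficients has relaxation time at least of order $\log^2\kappa$ on a family of Gaussian ravines.

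## 1 Introduction

The posterior of an overparameterized model rarely concentrates at a point. When the observation noise is small, it concentrates around the set of parameters that fit the data, and this set is usually curved. The energy is then a long narrow ravine. Let $\kappa$ denote its stiffness, the ratio of the curvature across the ravine to the curvature along it. A sampler must take steps small enough for the walls while travelling a distance of order one along the floor. The cost therefore scales as $\kappa$ for diffusive methods such as stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011), and as $\sqrt\kappa$ for Hamiltonian methods. See Beskos et al. (2018) and the discussion in Au et al. (2023).

Kim, Song and Liang (2020) proposed adding to SGLD a drift formed from past gradients, and reported large gains in a ravine example. Their work raises a basic question. How much can such a drift gain if the algorithm must still produce the posterior? Their convergence theorem does not settle this, because their momentum drift in fact changes the temperature (Section 4.1).

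Methods that are insensitive to $\kappa$ are known when an inner computation is allowed at each step. Zhang (2020) follows a random move by a gradient flow back to the floor, and samples the limiting law on the floor. Au et al. (2023) obtain an exact sampler from constrained Hamiltonian dynamics, using derivatives of the forward map and nonlinear solves. In optimization, Kelner et al. (2022) obtain polylogarithmic dependence on $\kappa$ from nested step sizes, for sums of functions on orthogonal subspaces.

Much less is known about plain momentum, by which we mean a linear recursion with constant coefficients. Several buffers have been used in parallel in deep learning (Lucas et al., 2019). Arjevani et al. (2016) proved a lower bound of order $\kappa^{1/k}$ for recursions of order $k$, and attained $\kappa^{1/3}$ on quadratics with a spectral gap. Results for quadratics do not carry over to a ravine that bends. A fast method must amplify forces along the floor by a factor of nearly $\kappa$. The much larger forces from the walls, stored in its memory, point partly along the floor once the ravine has turned.

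We show that this difficulty can be overcome by the choice of the memory alone. We apply the momentum step of Kim et al. (2020) about $\log_2\kappa$ times in series, with forgetting rates in arithmetic progression, and add a small amount of noise to the gradient. Started near a compact analytic floor with nondegenerate walls, and given sufficiently accurate gradients, this algorithm approximates the posterior after a number of steps polylogarithmic in $\kappa$, for all large $\kappa$. To our knowledge, it is the first such guarantee for a stationary linear method in a curved ravine.

## 2 A Brief Review of Langevin Algorithms in Ravines

Let $W\ge0$ be a loss on $\mathbb R^d$, let $V$ be the negative log-prior, and let $\tau=1/\kappa$ be the temperature. The energy and the posterior are

$$U=W+\tau V,\qquad \pi(\theta)\propto e^{-U(\theta)/\tau}=e^{-\kappa W(\theta)-V(\theta)}.$$

In nonlinear regression, $W$ is half the squared residual and $\tau$ is the noise variance. The adaptive SGLD algorithms of Kim et al. (2020) have the form

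$$\theta_{t+1}=\theta_t-\epsilon\big(\nabla\tilde U_t(\theta_t)+aA_t\big)+\sqrt{2\epsilon\tau}\,\eta_t. \tag{1}$$

Here $\nabla\tilde U_t$ is a stochastic gradient, $\eta_t$ is standard Gaussian, and $A_t$ depends on the past. In their momentum SGLD (MSGLD), $A_{t+1}=\beta A_t+(1-\beta)\nabla\tilde U_t(\theta_t)$.

The floor of the ravine is the manifold $M=\{W=0\}$. Let $\psi$ be the nearest-point projection onto $M$. For $x\in M$, let $P(x)$ and $Q(x)$ be the orthogonal projections onto the tangent and normal spaces. Put $H(x)=\nabla^2W(x)$, with pseudoinverse $H(x)^+$, and define the free energy

$$F(x)=V(x)+\tfrac12\log\det\big(H(x)+P(x)\big).$$

For $\alpha\in(0,1]$, the *floor diffusion* has generator $\Delta_M-\alpha\nabla_MF\cdot\nabla_M$ and invariant law $\mu_\alpha\propto e^{-\alpha F}\,d\mathrm{vol}_M$. It does not depend on $\kappa$.

Under $\pi$, as $\tau\to0$, the point $x=\psi(\theta)$ has law $\mu_1$, and $(\theta-x)/\sqrt\tau$ is conditionally $N(0,H(x)^+)$. The determinant in $F$ is the entropic term familiar from constrained molecular models (Fixman, 1974). In gradient dynamics it is generated by the fluctuations across the ravine (Katzenberger, 1991; Li et al., 2022). A fast sampler must therefore keep these fluctuations at the right size.

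We call a measurable function $\phi$ *admissible* if $|\phi|\le1$ and, on the tube around $M$ specified in (A.1) below,

$$\phi(\theta)=\Phi\Big(\psi(\theta),\frac{\theta-\psi(\theta)}{\sqrt\tau}\Big), \tag{2}$$

where $\Phi$ is 1-Lipschitz and $|\Phi|\le1$. These functions test both the position along the ravine and the profile across it.

## 3 Stochastic Gradient Langevin Dynamics with Cascaded Momentum

### 3.1 Cascade SGLD

An MSGLD step with $a=1$ doubles a persistent gradient and leaves a rapidly oscillating one almost unchanged. Repeating it $q$ times multiplies a persistent gradient by $2^q$. This leads to cascade SGLD (CSGLD).

> **Algorithm 1 (CSGLD)**
>
> **Input:** temperature $\tau$, learning rate $\epsilon$, forgetting rate $\gamma$, depth $q$, clipping level $1/\sigma$, and tempering factor $\alpha$ (equal to 1 for posterior sampling).
>
> **Initialization:** $\theta_0$, and $m_0^{(1)}=\dots=m_0^{(q)}=0$.
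>
> **For** $t=0,1,\dots$:
>
> 1. Draw independent $\eta_t,\zeta_t\sim N(0,I_d)$. Replace either by 0 if its norm exceeds $1/\sigma$.
> 2. Set $g^{(0)}=\nabla\tilde U_t(\theta_t)-\sqrt{2\tau/(\alpha\epsilon2^q)}\;\zeta_t$.
> 3. For $j=1,\dots,q$, set $g^{(j)}=g^{(j-1)}+m_t^{(j)}$ and $m_{t+1}^{(j)}=(1-j\gamma)m_t^{(j)}+j\gamma\,g^{(j-1)}$.
> 4. Set $\theta_{t+1}=\theta_t-\epsilon g^{(q)}+\sqrt{2\epsilon\tau}\,\eta_t$.

Apart from the clipping, this is (1) with stochastic gradient $g^{(0)}$, $a=1$ and $A_t=\sum_jm_t^{(j)}$. The noise $\eta_t$ sets the temperature across the ravine. The much smaller perturbation in step 2 is amplified by the cascade and sets the temperature along it. The use of gradient noise as a heat source is well known (see, e.g., Mandt et al., 2017).

Our conditions (A.1)–(A.3) are stated in the Appendix. They say that the floor is a compact connected analytic manifold, that $W$ grows quadratically away from it, and that the mini-batch losses are stationary on $M$ and close to $W$. Exact gradients are allowed. A single number $B\ge d$ bounds the regularity constants.

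Given an accuracy $\delta\in(0,1]$, let $T\ge1$ be a time at which the floor diffusion is within $\delta/4$ of $\mu_\alpha$ in total variation, from every starting point. For $\kappa\ge3$, set

$$\sigma=\Big(\frac{\alpha\delta}{BT\log\kappa}\Big)^{C_0},\qquad\epsilon=\sigma,\qquad\gamma=\sigma^3,\qquad h=\frac{2^q\epsilon\tau}{\alpha},\qquad n_*=\lceil5T\sigma^{-N}\rceil, \tag{3}$$

where $q$ is the largest integer for which $h\le\sigma^N$. Here $C_0$ and $N$ are sufficiently large absolute constants. Let $\mathcal F_t$ be generated by $\theta_0$, the mini-batches, and the Gaussian draws made before iteration $t$.

**Theorem 3.1 (Convergence of CSGLD).** *Suppose that (A.1)–(A.3) hold and that the parameters are given by (3) with $\alpha=1$. Suppose also that $\kappa\ge\sigma^{-4N}$ and $\operatorname{dist}(\theta_0,M)\le\sqrt\tau$. Then, for every admissible $\phi$, every $t\ge0$ and every $n\ge n_*$,*

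$$\big|E[\phi(\theta_{t+n})\mid\mathcal F_t]-\pi(\phi)\big|\le\delta\quad\text{almost surely}.$$

*Moreover, for every $n\ge1$,*

$$E\Big|\frac1n\sum_{t=1}^n\phi(\theta_t)-\pi(\phi)\Big|^2\le2\delta+\frac{8n_*}{n}.$$

Thus one effective sample costs $n_*\le(BT\log\kappa/\delta)^C$ gradients for an absolute constant $C$, and the algorithm stores $q\le\log_2\kappa$ vectors. The condition on $\kappa$ only excludes stiffnesses that are themselves polynomial in $BT/\delta$. The algorithm is not given the floor, its dimension, or the splitting of $U$ into $W$ and $V$.

The arithmetic progression of forgetting rates is what controls curvature. It makes the logarithmic attenuation of the cascade a subadditive function of frequency, up to a constant. As a result, the cascade almost commutes with the rotation of the tangent space along the path, with an error that does not contain the gain $2^q$ (Lemma A.2).

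### 3.2 Tempered Cascade SGLD

Taking $\alpha<1$ increases only the noise in step 2. This heats the floor and leaves the walls at their original temperature.

**Theorem 3.2 (Convergence of tempered CSGLD).** *Under the assumptions of Theorem 3.1, but with any $\alpha\in(0,1]$, every iterate is within $\sigma$ of $M$ and every step has length at most $\sigma$. For admissible $\phi$, $t\ge0$ and $n\ge n_*$,*

$$\big|E[\phi(\theta_{t+n})\mid\mathcal F_t]-\mu_\alpha(\bar\phi)\big|\le3\delta/4\quad\text{almost surely},$$

*where $\bar\phi(x)=E\,\Phi(x,y)$ with $y\sim N(0,H(x)^+)$.*

The whole free energy is tempered, including its entropic part. Temperature-accelerated molecular dynamics (Maragliano and Vanden-Eijnden, 2006) has the same effect for slow coordinates that the user supplies. Here none are supplied.

### 3.3 Other Linear Algorithms

Consider any stationary linear algorithm of order $k$ with scalar coefficients,

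$$\theta_t+\sum_{j=1}^ka_j\theta_{t-j}=-\sum_{j=1}^kc_j\nabla U(\theta_{t-j})+\text{centered noise}. \tag{4}$$

Put $a(z)=1+\sum a_jz^j$ and $c(z)=\sum c_jz^j$, and assume translation invariance, $a(1)=0$. SGLD has $k=1$, and CSGLD has $k=q+1$. MSGLD has $k=2$, as does stochastic gradient Hamiltonian Monte Carlo with scalar mass and friction (Chen et al., 2014).

For a quadratic energy, the mean in a direction of curvature $\lambda$ is governed by the polynomial $a+\lambda c$. We say that the *relaxation time is at most $t_*$* at $\lambda$ if this polynomial has no zeros in $|z|<1+1/t_*$.

**Theorem 3.3 (Lower bounds).** *Suppose that (4) has relaxation time at most $t_*$ for all $\lambda\in[\tau,2\tau]\cup[1,2]$. Then $t_*+1\ge\kappa^{1/k}/2$. Moreover, whatever $k$ is, $t_*\ge(\log\kappa)^2/C$ for $\kappa\ge C$, where $C$ is an absolute constant.*

The first bound is essentially that of Arjevani et al. (2016). It shows that polylogarithmic relaxation on these Gaussian ravines requires an order of at least a constant times $\log\kappa/\log\log\kappa$. The second bound shows that no amount of linear memory removes the logarithm.

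## 4 Illustrative Examples

### 4.1 A Gaussian distribution

Take $U(\theta)=\theta^2/2$ and $\tau=1$, and run MSGLD with exact gradients and fixed $a>0$, $0<\beta<1$. For small $\epsilon$ this is a stable linear recursion. The variable $y_t=\theta_t-\epsilon aA_t/(1-\beta)$ satisfies

$$y_{t+1}=y_t-\epsilon(1+a)\theta_t+\sqrt{2\epsilon}\,\eta_t.$$

In stationarity, $EA_t^2\le E\theta_t^2$ and $Ey_{t+1}^2=Ey_t^2$. Hence $(1+a+O(\epsilon))E\theta_t^2=1$, and the variance tends to $1/(1+a)$ rather than 1.

Theorem 3.1 of Kim et al. (2020) therefore does not hold as stated, and we do not use it. Momentum cools the directions that it accelerates. Step 2 of Algorithm 1 restores their temperature.

### 4.2 A ravine with an entropic barrier

Let $d\ge5$, $\theta=(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$, $V=0$ and

$$W(x,y)=s(x)+\tfrac12c(x_1)|y|^2,\qquad s(x)=(|x|^2-1)^2.$$

Here $c$ is a fixed smooth function with values in $[1,4]$, equal to 4 for $|x_1|\le1/8$ and to 1 for $|x_1|\ge1/4$. The floor is a circle, and the ravine narrows at two places.

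Changing the temperature does not remove these bottlenecks. Under any density of the form $\varpi(U(\theta))$, the marginal density of $x$ is $c(x_1)^{-(d-2)/2}g(s(x))$, where

$$g(s)\propto\int\varpi(u)(u-s)_+^{(d-4)/2}\,du$$

is nonincreasing. At least a quarter of the area of each sublevel set of $s$ lies in $\{|x_1|\ge1/4\}$. Hence $\int g(s(x))\,dx\le4$, and the slab $\{|x_1|\le1/8\}$ has probability at most $2^{4-d}$.

Now take any process whose one-time densities are functions of $U$ and whose steps have length at most $1/4$. It crosses the slab within $n$ steps with probability at most $(n+1)2^{4-d}$. This covers exact local samplers in equilibrium, with or without momentum, simulated tempering or flat-histogram weights.

For CSGLD, (A.1) and (A.2) hold with $B=Cd$, and $F=\frac{d-2}2\log c+\text{const}$. Take $\alpha=1/d$ and $\delta=1/400$. The floor diffusion then has drift bounded uniformly in $d$, so $T\le C$. Also $\mu_\alpha(x_1\le-1/4)>0.4$.

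Apply Theorem 3.2 to $\Phi=\min\{1/16,(-3/16-x_1)_+\}$, with exact gradients and $\kappa$ at least a sufficiently large power of $d$. Started at $x=(1,0)$, $y=0$, the chain is on the other side of the slab with probability at least $1/3$ after $(d\log\kappa)^C$ steps.

## 5 Conclusion

A fixed linear memory of past gradients can reduce the cost of sampling an analytic ravine from $\kappa$ to a power of $\log\kappa$, without losing the entropic part of the posterior. For Gaussian ravines and stationary linear algorithms with scalar coefficients, a power of $\log\kappa$ is necessary.

The result is theoretical. Its exponents are large, we have not tried to reduce them, and we report no experiments. It needs a start near the floor and a gap between the flat and steep directions. It does not give a bound in total variation. Singular floors, and mini-batch noise that persists on the floor, remain open.

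## Appendix

## A Proofs of Theorems 3.1–3.3

Let $B\ge\max\{d,2\}$ and $\mathcal T=\{\theta:\operatorname{dist}(\theta,M)<1/B\}$. Norms of derivatives are operator norms.

**(A.1) (Analytic floor)** $M$ is a compact connected analytic submanifold without boundary, of dimension between 1 and $d-1$. Each point of $\mathcal T$ has a unique nearest point in $M$, and $\|D^j\psi\|\le j!B^j$ on $\mathcal T$ for all $j\ge1$.

**(A.2) (Nondegenerate walls)** $W$ and $V$ are smooth, $W\ge B^{-1}\min\{\operatorname{dist}(\cdot,M)^2,1\}$, and $\int e^{-W-V}\le e^B$. On $\mathcal T$, $\|D^jW\|\le B$ for $j=2,3,4$, and $\|D^jV\|\le B$ for $j=0,1,2$.

**(A.3) (Gradient noise)** $\nabla\tilde U_t=\nabla W_t+\tau\nabla V$. The smooth random functions $W_t$ and the point $\theta_0$ are jointly independent of the Gaussian draws. We have $\nabla W_t=0$ on $M$, and $\|D^j(W_t-W)\|\le h$ on $\mathcal T$ for $j=2,3$.

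Every compact analytic submanifold satisfies the bounds in (A.1) for some $B$. If $W$ is an average of nonnegative losses, then every mini-batch gradient vanishes on $M$. The accuracy $h$ required in (A.3) is only inverse polylogarithmic in $\kappa$.

**Conventions.** The letter $C$ denotes absolute constants that do not depend on $C_0$ or $N$. We write $O_B(x)$ for a quantity of norm at most $B^Cx$, and $\tilde O(x)$ for one of norm at most $\sigma^{-C}x$. Put

$$G=2^q,\qquad\ell=\sigma^4,\qquad\rho=1+\sigma^5,\qquad L=\lceil\sigma^{-6}\rceil.$$

Taking $C_0$ large makes $\sigma$ smaller than any fixed negative power of $Bq$. Taking $N$ large makes each quantity $\tilde O(h^{1/6})$ below smaller than $\sigma$. From (3) and $\tau\le\sigma^{4N}$,

$$\epsilon G=\alpha h/\tau,\qquad h/\tau\le G\le1/\tau,\qquad\tau\le16h^4,\qquad\rho^{-L}\le\tau^4. \tag{5}$$

The clipped noises are centered and isotropic, and they differ from the unclipped ones by at most $\tau$ in $L^2$.

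The reach of $M$ is at least $1/B$ (Federer, 1959). Hence, within distance $B^{-C}$ of any of its points, $M$ is the graph of a 1-Lipschitz function over the tangent space. On $M$ we have $D\psi=P$, the kernel of $H$ is the tangent space, and the other eigenvalues of $H$ lie in $[1/B,B]$. The maps $P$, $H$, $(H^+)^{1/2}$, $D^2\psi$ and $\nabla_MF$ are bounded and Lipschitz on $M$, with constants $B^C$ for the Euclidean distance.

A power series $R(z)=\sum_jR_jz^j$ acts on sequences by $(Ru)_t=\sum_jR_ju_{t-j}$. Step 3 of Algorithm 1 reads $g^{(q)}=Kg^{(0)}$, where

$$K=\prod_{j=1}^qK^{(j)},\qquad K^{(j)}(z)=\frac{1-(1-2j\gamma)z}{1-(1-j\gamma)z}.$$

Put $S=K/G$. Its coefficients are nonnegative and sum to one, and $S(0)=1/G$.

Call a series in one or two variables *tame* if it is holomorphic and $\tilde O(1)$ on the closed disc or bidisc of radius $\rho$. By Cauchy's estimate, its coefficients of total degree $j$ are $\tilde O(\rho^{-j})$. Their absolute sum against any fixed polynomial weight is thus $\tilde O(1)$.

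The first lemma uses a subadditive weight to control products, as in Beurling's weighted convolution algebras.

**Lemma A.1 (Filter bounds).** *The series $S$, $K^{-1}$,*

$$\mathsf a(z,z')=\frac{S(z)S(z')}{S(zz')},\qquad\mathsf b(z,z')=\frac{S(z)S(zz')}{S(z')},$$

$$R^0(z)=\frac z{1-z+\ell zS(z)},\qquad R^\lambda(z)=\frac z{(1-z)K^{-1}(z)+\epsilon\lambda z}\quad(1/B\le\lambda\le B)$$

*are tame. Moreover,*

$$2\epsilon\sum_j(R^\lambda K^{-1})_j^2=1/\lambda+O_B(\sqrt\sigma). \tag{6}$$

*Proof.* For $\ell\le c\le1/2$ and $|z|\le\rho^2$,

$$|1-(1-c)z|\ge\max\{c/2,\ |1-z|/4\}. \tag{7}$$

Thus $K$ has no zeros or poles in this disc, and $|K'/K|\le3q/\gamma$ there. Moving radially from the unit circle to any radius in $[1,\rho^2]$ changes $\log|K|$ by at most $9q\sigma^2\le1$.

On the unit circle, $|1-(1-c)z|^2=c^2+(1-c)\chi^2$, where $\chi=|1-z|$. Therefore

$$-\log|S(z)|=\sum_{j=1}^q\Lambda_0\Big(\frac\chi{j\gamma}\Big)+O(q^2\gamma),\qquad\Lambda_0(u)=\frac12\log\frac{4(1+u^2)}{4+u^2}.$$

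The function $\Lambda_0$ increases from 0 to $\log2$. Comparing the sum with an integral gives

$$-\log|S(z)|=\Lambda(|1-z|)+O(1),\qquad\Lambda(\chi)=\int_0^q\Lambda_0\Big(\frac\chi{\gamma s}\Big)ds.$$

Now $\Lambda$ is increasing, and $\Lambda(\chi)/\chi=\int_0^{q/\chi}\Lambda_0(1/(\gamma u))\,du$ is decreasing. Hence $\Lambda$ is subadditive.

On the unit torus, each of $|1-z|$, $|1-z'|$ and $|1-zz'|$ is at most the sum of the other two. So $|\mathsf a|,|\mathsf b|\le C$ there. Since $0\le\Lambda\le q\log2$, we also have $|S|,|K^{-1}|\le C$ on the unit circle. The radial estimate and the maximum principle extend all four bounds to radius $\rho$. The bounds on $S$ and $K^{-1}$ also hold with any smaller depth in place of $q$.

We have

$$1-\frac{K^{(j)}}2=\frac{1-z}{2(1-(1-j\gamma)z)},\qquad1-\frac1{K^{(j)}}=\frac{j\gamma z}{1-(1-2j\gamma)z}.$$

Telescoping the products and using (7) gives, for $|z|\le\rho$,

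$$|1-S|\le\frac{Cq|1-z|}\gamma,\qquad|1-K^{-1}|\le C\min\Big\{1,\frac{q^2\gamma}{|1-z|}\Big\}. \tag{8}$$

The denominator of $R^0$ thus differs from $1-(1-\ell)z$ by at most $Cq\sigma|1-z|$. The denominator $D$ of $R^\lambda$ differs from $D_0=1-(1-\epsilon\lambda)z$ by at most $Cq^2\sigma^3$. By (7), both relative errors are at most $1/2$, so both series are tame.

Finally,

$$R^\lambda K^{-1}-\frac z{D_0}=\frac{\epsilon\lambda z^2(K^{-1}-1)}{DD_0}.$$

By (7) and (8), the $L^2$ norm of this difference on the unit circle is at most $CBq\sqrt\gamma/\epsilon$. After multiplication by $\sqrt{2\epsilon}$, it is at most $CBq\sigma$. Since $2\epsilon\sum_j(z/D_0)_j^2=1/(\lambda-\epsilon\lambda^2/2)$, Parseval's identity gives (6). ∎

**Lemma A.2 (Chain rule for the cascade).** *Let $(Y_j)_{j\le t}$ be constant for $j\le0$, with increments of norm at most $w$, where $\tau\le w\le h^{1/3}$. Put $X=SY$. Then the increments of $X$ have norm at most $w$, and $Y_t-X_t=\tilde O(w)$.*

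*(a) If every $X_j$ is within $1/(2B)$ of $M$, then for $\Psi\in\{\psi,D\psi\}$,*

$$(S^{-1}\Psi(X))_t=\Psi(X_t)+D\Psi(X_t)(Y_t-X_t)+\tilde O(w^2).$$

*(b) If every $X_j$ lies in $M$, then $\operatorname{dist}(Y_t,M)=\tilde O(w^2)$.*

*(c) If every $X_j$ lies in $M$, and $p$ is a bounded sequence with $P(X_j)(S^{-1}p)_j=0$ for all $j\le t$, then*

$$P(X_t)p_t=\tilde O(w)\sup_{j\le t}|p_j|.$$

*Proof.* The first claims hold because $S$ is a probability kernel with mean $\tilde O(1)$.

(a) Let $Y'_j=Y_{\max(j,t-L)}$ and $X'=SY'$. Put $u=Y'-X_t$, so that $X'=X_t+Su$ and $\|u\|_\infty=\tilde O(w)$. For bounded sequences $u$ and $u'$,

$$S^{-1}(Su\otimes Su')_t=\sum_{i,j}\mathsf a_{ij}\,u_{t-i}\otimes u'_{t-j}.$$

Let $A=\sum|\mathsf a_{ij}|=\tilde O(1)$. By induction, $S^{-1}((Su)^{\otimes k})_t$ is a linear combination of $k$-fold tensor products of values of $u$, with scalar coefficients of absolute sum at most $A^{k-1}$.

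Expand $\Psi(X_t+Su)$ in its Taylor series at $X_t$ and apply $S^{-1}$ term by term. The terms of degree 0 and 1 give $\Psi(X_t)+D\Psi(X_t)(Y_t-X_t)$. By (A.1), the others have total norm at most

$$\sum_{k\ge2}(k+1)B^{k+1}A^{k-1}\|u\|_\infty^k=\tilde O(w^2).$$

It remains to replace $X'$ by $X$. We have $|X_{t-i}-X'_{t-i}|\le w\sum_jS_j(i+j-L)_+$. Also $\Psi(X_j)-\Psi(X'_j)=O_B(|X_j-X_j'|)$. For nearby points this follows from the derivative bounds, and for distant points from $|\psi(\theta)-\theta|\le1/B$ and $\|D\psi\|\le B$. Since $S^{-1}=GK^{-1}$, and $S$ and $K^{-1}$ are tame, the replacement costs $\tilde O(G\rho^{-L}w)$. By (5), this is $\tilde O(w^2)$.

(b) Here $\psi(X)=X$, so (a) gives $Y_t=X_t+P(X_t)(Y_t-X_t)+\tilde O(w^2)$. Taylor's formula gives the same expansion for $\psi(Y_t)$.

(c) Put $\Pi=S^{-1}(P(X))$. By (a) with $\Psi=D\psi$,

$$\Pi_{t-i}=P(X_{t-i})+\tilde O(w)=P(X_t)+\tilde O((1+i)w).$$

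Applying $S$ to the identity $(S\Pi)(S^{-1}p)=0$ gives

$$\sum_{i,j}\mathsf b_{ij}\,\Pi_{t-i}\,p_{t-j}=0.$$

Since $\mathsf b(1,z')=1$, replacing each $\Pi_{t-i}$ by $P(X_t)$ turns this sum into $P(X_t)p_t$. Since $\mathsf b$ is tame, the error is $\tilde O(w)\sup_j|p_j|$. ∎

We next split the iterate into a path on the floor and a small remainder. For $x\in M$, define the tame matrix series

$$\Gamma(x)=R^0P(x)+\sum_\lambda R^\lambda K^{-1}Q_\lambda(x).$$

The sum is over the nonzero eigenvalues of $H(x)$, and $Q_\lambda(x)$ is the corresponding spectral projection. Write $\Gamma_j(x)$ for the coefficients, and note that $\Gamma_0(x)=0$.

**Lemma A.3 (Uniform stability).** *There is an adapted sequence $Y$, with $X=SY$ taking values in $M$, that has the following properties. Put*

$$r_t=\theta_t-X_t,\qquad H_t=\nabla^2W_t(X_t),\qquad e_t=\nabla\tilde U_t(\theta_t)-H_tr_t,$$

$$v_t=Y_{t+1}-Y_t,\qquad f_t=\sqrt{2h}\,\zeta_t-\epsilon Ge_t+\ell r_t.$$

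*Then, for all $t\ge0$,*

$$|v_t|\le w:=\sigma^{-2}\sqrt h,\qquad P(X_t)v_t=P(X_t)f_t,\qquad Q(X_t)v_t=\tilde O(h),\qquad r_t=\tilde O(\sqrt\tau). \tag{9}$$

*For $t\ge L$,*

$$\frac{r_t}{\sqrt\tau}=u_t+\tilde O(\sqrt h),\qquad u_t=\sqrt{2\epsilon}\sum_{j=1}^L\Gamma_j(X_{t-L})\eta_{t-j}. \tag{10}$$

*Proof.* Set $Y_j=\psi(\theta_0)$ for $j\le0$. Suppose that $Y$ has been constructed up to time $t$, with $X_j\in M$, increments at most $w$, and $|r_j|\le\sigma^{-C_1}\sqrt\tau$ for $j\le t$. The absolute constant $C_1$ is fixed in Step 3. Taylor's formula gives $|e_t|\le CB(\tau+|r_t|^2)$. By (5), $|f_t|\le w/2$ if $N$ is large relative to $C_1$.

*Step 1: extending the path on the floor.* Try $\hat Y_{t+1}=Y_t+f_t$, keep the earlier values, and let $\hat X=S\hat Y$. The sequences $\hat X$ and $\psi(\hat X)$ differ only at time $t+1$, and $S^{-1}(0)=G$. Lemma A.2(a) therefore gives

$$G\big(\psi(\hat X_{t+1})-\hat X_{t+1}\big)=(S^{-1}\psi(\hat X))_{t+1}-\hat Y_{t+1}=\tilde O(w).$$

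By the graph property at $X_t$, there is a vector $\nu_t=\tilde O(w)$, normal to $M$ at $X_t$, such that $\hat X_{t+1}+\nu_t/G\in M$. This correction along the previous normal space is borrowed from the SHAKE integrator (Ryckaert et al., 1977). It is used only in the analysis.

Set $v_t=f_t+\nu_t$. Then $X_{t+1}\in M$ and $v_t=\tilde O(w)$. Apply Lemma A.2 with this larger bound on the increments. The points $Y_t$ and $Y_{t+1}$ are within $\tilde O(w^2)$ of $M$ and within $\tilde O(w)$ of $X_t$. Hence $Q(X_t)v_t=\tilde O(w^2)$. Since $P(X_t)v_t=P(X_t)f_t$, we obtain $|v_t|\le w$ and $|\nu_t|\le2w$.

*Step 2: the equation for the remainder.* Write $(\Delta r)_j=r_{j+1}-r_j$ and $\xi_j=\sqrt{2\epsilon\tau}\,\eta_j$. Extend $r$, $f$, $\nu$ and $\xi$ by zero to negative times, except that $\xi_{-1}=r_0$. Subtracting $\Delta X=S(f+\nu)$ from the update of $\theta$ gives, at all times $j\le t$,

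$$\Delta r+\ell Sr+p=\xi,\qquad\text{where }(S^{-1}p)_j=\epsilon GH_jr_j+\nu_j. \tag{11}$$

Since $\nabla W_j$ vanishes on $M$, the symmetric matrix $H_j$ annihilates the tangent space at $X_j$. Thus $(S^{-1}p)_j$ is normal at $X_j$.

Let $\bar r=\sqrt\tau/\sigma+\max_{j\le t+1}|r_j|$. The first equation in (11) gives $|p_j|\le4\bar r$. Lemma A.2(c), the second equation in (11), and (5) then give

$$P(X_j)p_j=\tilde O(w\bar r),\qquad(K^{-1}p)_j=\epsilon H_jr_j+\tilde O(w\bar r). \tag{12}$$

*Step 3: freezing the coefficients.* Fix $x=X_{t+1-L}$, and write $P,Q,H$ for their values at $x$. Both $P-P(X_j)$ and $H-H_j$ are $\tilde O((1+t-j)w)$. Apply $P$ and $QK^{-1}$ to (11), use (12), and note that $K^{-1}S=1/G\le w$. This yields

$$\big((\Delta+\ell S)Pr\big)_j=P\xi_j+\tilde O((1+t-j)w\bar r),$$

$$\big((K^{-1}\Delta+\epsilon H)Qr\big)_j=(K^{-1}Q\xi)_j+\tilde O((1+t-j)w\bar r).$$

On the eigenspaces of $H$, the solution operators of these equations are $R^0$ and $R^\lambda$. They are tame, so

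$$r_{t+1}=(\Gamma(x)\xi)_{t+1}+\tilde O(w\bar r). \tag{13}$$

Consequently $|r_{t+1}|\le\sigma^{-C}(\sqrt\tau+w\bar r)$, where $C\ge1$ does not depend on $C_1$. Take $C_1=C+1$, and take $N$ so large that $\sigma^{-C}w\le1/4$. Then $|r_{t+1}|\le\sigma^{-C_1}\sqrt\tau$, which closes the induction.

Dropping the lags above $L$ from (13) costs $\tilde O(\rho^{-L}\sqrt\tau)$ and gives (10). ∎

Let $Z_t=\psi(Y_t)$, and let $\mathcal P_s$ be the semigroup of the floor diffusion. The points $\theta_t$, $X_t$, $Y_t$, $Z_t$ and $X_{t-L}$ are all within $\tilde O(\sqrt h)$ of one another.

**Lemma A.4 (Motion along the floor).** *There is $s_0=B^{-C}$ such that, for all $t\ge0$, all integers $0\le k\le s_0/h$, and every 1-Lipschitz function $\chi$ on $M$,*

$$E[\chi(Z_{t+k})\mid\mathcal F_t]=\mathcal P_{kh}\chi(Z_t)+O_B(\sqrt\sigma).$$

*Proof.* We first identify the force along the floor. Let $t\ge L$ and $x=X_{t-L}$. Taylor's formula, (A.3) and (10) give

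$$\frac{P(X_t)e_t}\tau=P(x)\Big(\nabla V(x)+\tfrac12D^3W(x)[u_t,u_t,\cdot]\Big)+\tilde O(\sqrt h). \tag{14}$$

The noises in $u_t$ are independent of $\mathcal F_{t-L}$. By (6), for a scalar $c_*=\tilde O(1)$,

$$E[u_tu_t^\top\mid\mathcal F_{t-L}]=c_*P(x)+H(x)^++O_B(\sqrt\sigma).$$

Let $\partial$ denote a derivative along $M$. Differentiating $HP=0$ and $P^2=P$ shows that $P(\partial H)P$, $P(\partial P)P$ and $Q(\partial P)Q$ all vanish. Hence

$$\operatorname{tr}\big((c_*P+H^+)\,\partial H\big)=\operatorname{tr}(H^+\partial H)=\partial\log\det(H+P).$$

The main term of (14) therefore has conditional mean $\nabla_MF(x)+O_B(\sqrt\sigma)$. We can thus write

$$P(X_t)e_t/\tau=\nabla_MF(Z_t)+d_t+O_B(\sqrt\sigma), \tag{15}$$

where $d_t=\tilde O(1)$ is $\mathcal F_t$-measurable and $E[d_t\mid\mathcal F_{t-L}]=0$. For $t<L$, put $d_t=P(X_t)e_t/\tau-\nabla_MF(Z_t)$, which is also $\tilde O(1)$.

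Given $\mathcal F_t$, the variables $d_i$ and $d_j$ are orthogonal whenever $i\ge t$ and $j\ge i+L$. So, for $k\le1/h$,

$$E\Big[\Big|h\sum_{j=t}^{t+k-1}d_j\Big|^2\ \Big|\ \mathcal F_t\Big]=\tilde O(h^2kL)=\tilde O(h). \tag{16}$$

Next expand

$$Z_{t+1}-Z_t=D\psi(Y_t)v_t+\tfrac12D^2\psi(Y_t)[v_t,v_t]+\tilde O(h^{3/2}).$$

Since $D\psi(Y_t)=P(X_t)+\tilde O(\sqrt h)$, the normal part of $v_t$ contributes $\tilde O(h^{3/2})$ by (9). So does the term $\ell r_t$, by (5). Define

$$b(x)=\sum_iD^2\psi(x)[\iota_i,\iota_i]-\alpha\nabla_MF(x),$$

where $(\iota_i)$ is an orthonormal basis of the tangent space at $x$. Using (9) and (15), we find

$$Z_{t+1}-Z_t=hb(Z_t)+\sqrt{2h}\,P(Z_t)\zeta_t-\alpha hd_t+d'_t+O_B(h\sqrt\sigma), \tag{17}$$

where the $d'_t=\tilde O(h)$ are martingale differences.

The sum in the definition of $b$ is the Laplace–Beltrami operator applied to the embedding of $M$. The floor diffusion thus solves

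$$dZ^*=b(Z^*)\,ds+\sqrt2\,P(Z^*)\,d\mathbf B_s.$$

Start it at $Z_t$, with Brownian increments over successive intervals of length $h$ equal to $\sqrt h$ times the unclipped $\zeta_t,\zeta_{t+1},\dots$. Each increment of $Z^*$ differs from its Euler increment by a martingale difference of $L^2$ norm $O_B(h)$ and a remainder of $L^2$ norm $O_B(h^{3/2})$.

Let $E_k=E[|Z_{t+k}-Z^*_{kh}|^2\mid\mathcal F_t]$. Sum (17), subtract the corresponding sum for $Z^*$, and use (16) and the Lipschitz bounds on $b$ and $P$. For $kh\le1$ this gives

$$E_k\le B^Ch\sum_{j<k}E_j+B^C\sigma.$$

Gronwall's inequality gives $E_k=O_B(\sigma)$ for $kh\le B^{-C}$, and the lemma follows. ∎

### A.1 Proof of Theorem 3.2

The bounds on the distance to $M$ and on the step length follow from (9).

We use the following consequence of the reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2). If $\mathrm{Ric}_M+\alpha\nabla_M^2F\ge-\vartheta$ with $\vartheta>0$, then

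$$|\nabla_M\mathcal P_s\chi|^2\le\frac{\vartheta}{1-e^{-2\vartheta s}}\,\|\chi\|_\infty^2.$$

By the Gauss equation, (A.1) and (A.2), we may take $\vartheta=B^C$. The function $\bar\phi$ is bounded by 1 and is $B^C$-Lipschitz. The same is therefore true of $\mathcal P_s\bar\phi$ for all $s\ge s_0/2$. These bounds hold for the Euclidean distance, by the graph property for nearby points and by boundedness for distant ones.

Let $k=\lfloor s_0/h\rfloor$ and $J=\lceil T/(kh)\rceil$. Telescope the quantities $\mathcal P_{(J-i)kh}\bar\phi(Z_{t+ik})$ over $i=0,\dots,J$, and apply Lemma A.4 to each difference. This gives

$$E[\bar\phi(Z_{t+Jk})\mid\mathcal F_t]=\mathcal P_{Jkh}\bar\phi(Z_t)+O_B(T\sqrt\sigma). \tag{18}$$

By the definition of $T$, the first term on the right is within $\delta/2$ of $\mu_\alpha(\bar\phi)$.

Now let $t'\ge L$ and $x=X_{t'-L}$. By (9), (10) and Taylor's formula for $\psi$,

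$$\psi(\theta_{t'})=x+\tilde O(\sqrt h),\qquad\frac{\theta_{t'}-\psi(\theta_{t'})}{\sqrt\tau}=Q(x)u_{t'}+\tilde O(\sqrt h).$$

Given $\mathcal F_{t'-L}$, and up to the clipping error, $Q(x)u_{t'}$ is a centered Gaussian vector in the normal space. By (6), its covariance is $1/\lambda+O_B(\sqrt\sigma)$ on the $\lambda$-eigenspace of $H(x)$. Consequently,

$$E[\phi(\theta_{t'})\mid\mathcal F_{t'-L}]=\bar\phi(Z_{t'-L})+O_B(\sqrt\sigma).$$

Take $t'=t+Jk+L$ and combine this with (18). For large $C_0$, the error $O_B(T\sqrt\sigma)$ is at most $\delta/4$. This proves the claim at lag $Jk+L\le(T+1)/h+L\le n_*$, for every $t$. Larger lags follow from the tower property. ∎

### A.2 Proof of Theorem 3.1

By Theorem 3.2, the first claim follows once we show that $|\pi(\phi)-\mu_1(\bar\phi)|\le\delta/4$. Write $\theta=x+\sqrt\tau\,y$, with $x\in M$ and $y$ normal at $x$. For $|y|\le\tau^{-1/10}$,

$$\kappa W(\theta)+V(\theta)=\tfrac12y^\top H(x)y+V(x)+O_B(\tau^{1/5}).$$

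On the same set, the Jacobian of these coordinates is a constant times $1+O_B(\tau^{2/5})$.

By (A.2), the integral of $e^{-\kappa W-V}$ outside this set is at most $\exp(B-\kappa^{1/5}/(2B))$. Its integral over a ball of radius $\sqrt\tau$ centered on $M$ is at least $e^{-2B}(\tau/d)^{d/2}$. Since $\kappa\ge\sigma^{-4N}$, the outside has posterior probability at most $\tau$. The event $|y|>\tau^{-1/10}$ also has probability at most $\tau$ under $N(0,H(x)^+)$. Integrating over $y$ gives

$$\pi(\phi)=\mu_1(\bar\phi)+O_B(\tau^{1/5}),$$

and the error is at most $\delta/4$.

For the second claim, put $\phi_t=\phi(\theta_t)-\pi(\phi)$, so that $|\phi_t|\le2$. The first claim gives $|E\phi_s\phi_t|\le2\delta$ when $|t-s|\ge n_*$. There are at most $2nn_*$ other pairs $(s,t)$, and each contributes at most 4. ∎

### A.3 Proof of Theorem 3.3

Write $a(z)+\lambda c(z)=\prod_{i=1}^k(1-z_iz)$, where $|z_i|\le t_*/(t_*+1)$. Evaluate at $z=1$. For $\lambda=1$ this gives $|c(1)|\le2^k$, and for $\lambda=\tau$ it gives $\tau|c(1)|\ge(t_*+1)^{-k}$. The first bound follows, and $c(1)\ne0$.

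Let $R=1+1/t_*$, and let $\Omega$ be the Riemann sphere with $[\tau,2\tau]\cup[1,2]$ removed. The meromorphic function $f=-a/c$ maps the disc $|z|<R$ into $\Omega$, with $f(0)=\infty$ and $f(1)=0$. Let $\omega$ be the harmonic function on $\Omega$ with boundary values 1 on $[\tau,2\tau]$ and 0 on $[1,2]$.

The Green function of the complement of $[1,2]$, with pole at 0, is at least $\log\kappa-C$ on $[\tau,2\tau]$. Its value at $\infty$ is an absolute constant. The maximum principle gives $\omega(\infty)\le C/\log\kappa$. The map $\lambda\mapsto2\tau/\lambda$ exchanges the two intervals, so $1-\omega(0)\le C/\log\kappa$ as well.

For large $\kappa$, choose $z_0\in(0,1)$ with $\omega(f(z_0))=1/2$, and put $m(z)=(R+z)/(R-z)$. Harnack's inequality in the disc, applied to $\omega\circ f$ and to $1-\omega\circ f$, gives

$$\frac{m(z_0)}{m(0)}\ge\frac{\log\kappa}C,\qquad\frac{m(1)}{m(z_0)}\ge\frac{\log\kappa}C.$$

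Multiplying these inequalities yields $2t_*+1=m(1)\ge(\log\kappa)^2/C^2$. ∎
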